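# VC Dimensions of Principal Component Analysis with Non-Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust variants of principal component analysis replace the square of each residual coordinate by another convex loss. We ask what this does to the VC dimension of the sets of points in $\mathbb R^d$ that lie within a given loss of a $k$-dimensional affine subspace. For the square, Akama, Irie, Kawamura and Uwano showed that the order is $k(d-k)$, that of the number of parameters. We prove that this property characterizes least squares. For every coercive convex loss other than a quadratic polynomial, the VC dimension is at least an absolute constant times $k(d-k)\min\{k,d-k\}$, and this is best possible for all $1\le k<d$. For piecewise polynomial losses and $k\le d/2$ we determine the order in every case: it is $dk$, $dk^2$ or $dk^2\log(d/k)$. A characterization of inner product spaces follows.

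**Keywords** VC dimensions · Robust principal component analysis · Convex losses · Poincaré–Miranda theorem

## 1 Introduction

To fit a $k$-dimensional affine subspace to data in $\mathbb R^d$, one must decide how to charge for the residuals. Principal component analysis (PCA) charges $t^2$ for a residual coordinate $t$. Since a few corrupted entries can then dominate the fit, the square is often replaced by $|t|$, by $|t|^p$, or by Huber's function, which is quadratic near the origin and linear far from it [15, 16]. The model has the same parameters whichever loss is used. We ask whether it also has the same capacity.

**Definition 1.1** A class $\mathcal C$ of subsets of $\mathbb R^d$ *shatters* a finite set $X$ if every subset of $X$ equals $X\cap C$ for some $C\in\mathcal C$. The supremum of the sizes of shattered sets is the *VC dimension* $\operatorname{VCdim}(\mathcal C)$.

**Definition 1.2** A *loss* is a convex function $\rho:\mathbb R\to\mathbb R$ that tends to $\infty$ as $|t|\to\infty$. Its *degree* $\deg\rho$ is the usual one if $\rho$ is a polynomial, and $\infty$ otherwise. For an affine subspace $H\subseteq\mathbb R^d$, put
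$$\operatorname{dist}_\rho(x,H)=\min_{z\in H}\sum_{l=1}^d\rho(x_l-z_l).$$
We call $\{x:\operatorname{dist}_\rho(x,H)\le r\}$ the *band* with *center* $H$ and *level* $r$. The class of bands with $k$-dimensional centers is denoted by $\mathcal C_k^d(\rho)$.

We assume $1\le k<d$, and logarithms are to base 2. A polynomial loss has even degree, so a loss is either quadratic or of degree at least 4.

All quadratic losses give the Euclidean bands of Akama, Irie, Kawamura and Uwano [1]. They proved that the VC dimension of these bands lies between $(k+1)(d-k+1)$ and $8.75$ times that number. We will show that every other loss satisfies
$$\operatorname{VCdim}\bigl(\mathcal C_k^d(\rho)\bigr)\ \ge\ 2^{-12}\,k(d-k)\min\{k,d-k\}\,\log\min\Bigl\{\deg\rho,\frac{2d}{k}\Bigr\}.\tag{1}$$
The constant does not depend on $\rho$. For example, at $k=\lfloor d/2\rfloor$ the $\ell_p$-neighborhoods of affine subspaces have VC dimension $\Theta(d^2)$ for $p=2$, and $\Omega(d^3)$ uniformly over all other $p\in[1,\infty)$.

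For every $k$ and $d$, the order in (1) is attained by one of the losses $t^4$ and $|t|^{4/3}$. When $k\le d/2$, it is attained by every non-quadratic piecewise polynomial loss. In this range, piecewise polynomial losses therefore fall into three classes:
$$\operatorname{VCdim}\bigl(\mathcal C_k^d(\rho)\bigr)=\begin{cases}\Theta(dk)&\text{if }\rho\text{ is quadratic},\\ \Theta(dk^2)&\text{if }\rho\text{ is any other polynomial},\\ \Theta\bigl(dk^2\log(d/k)\bigr)&\text{if }\rho\text{ is not a polynomial},\end{cases}\tag{2}$$
with constants depending only on $\rho$. The last class contains the Huber, quantile and expectile losses, and $|t|^p$ for odd $p$.

We know of no earlier treatment of the VC dimension of these bands for non-quadratic $\rho$. For $\ell_p$-balls, which correspond to $k=0$, see [4]. The closest work is that of Kalmanovich and Kontorovich [7]. Answering a question of Kupavskii [11], they proved that full-dimensional polytopes in $\mathbb R^m$ with at most $n$ vertices have VC dimension $\Theta\bigl(mn\log\binom nm\bigr)$ for $n>m\ge4$. A band for the loss $|t|$ is an affine preimage of a symmetric polytope with at most $2d$ vertices, so for this loss (2) has the order that their theorem suggests.

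Section 2 shares its overall plan with [7]. One real parameter selects a long sequence of signs, which are read by comparing perturbed and unperturbed optima, and the shattered set is then enlarged twice. Extracting many bits from one parameter is an older idea from neural networks [2, 9], and it has also been applied to specially designed optimization problems [12].

The steps in [7] are exact operations on polytopes, and these are not available for a general loss. Moreover, $\rho$ need not be homogeneous, so its terms cannot be weighted, and its departure from a quadratic may be arbitrarily slight. We replace exact computation by interpolation and a topological argument. The final enlargement adapts the placement of distant copies in [1, Theorem 2.2].

The upper bounds are proved in Sect. 4, after Sect. 3 extends the count of sign sequences in [1] to optimal values of convex programs. In Sect. 5 we derive a characterization of inner product spaces and list the cases that remain open.

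## 2 The Lower Bounds

In this section $\deg\rho\ge4$. Translating $\rho$ and adding a constant to it do not change $\mathcal C_k^d(\rho)$, so we assume $\rho\ge0=\rho(0)$. For a vector $v$ of any length, write $R(v)=\sum_l\rho(v_l)$.

By the *slopes* of a function on an interval we mean its difference quotients there. We use three standard facts [14].

- A convex function on $\mathbb R$ is differentiable outside a countable set.
- If it is differentiable at $u$, then its slopes on $[u-\tau,u+\tau]$ tend uniformly to its derivative at $u$ as $\tau\to0$.
- The infimum of a nonnegative convex function over some of its variables is convex, hence continuous, in the others.

The first lemma uses an argument familiar from approximation by ridge functions [13].

**Lemma 2.1** *For each positive integer $n\le\deg\rho$ there is $B_n>0$ with the following property. For any distinct $u_1,\dots,u_n\in\mathbb R$ and any $\alpha>0$, there are functions $f_l(u)=a_lu+b_l$ $(1\le l\le n)$ with $|a_l|<\alpha$ and $|b_l|<B_n$ such that all derivatives $\rho'(f_l(u_i))$ exist and form an invertible matrix.*

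*Proof* Choose $B_n$ so that $\rho$ is not a polynomial of degree less than $n$ on $(-B_n,B_n)$. Consider the vectors $(\rho'(au_i+b))_{i\le n}$, for those $|a|<\alpha$ and $|b|<B_n$ for which they exist. It suffices to show that they span $\mathbb R^n$.

Suppose that they are all orthogonal to some $\lambda\ne0$. Integrating in $b$ against a smooth function $\varphi$ with compact support in $(-B_n,B_n)$ gives
$$\sum_i\lambda_i\int\rho'(v)\,\varphi(v-au_i)\,dv=0\qquad(|a|<\alpha).$$
The Vandermonde matrix is invertible, so $\sum_i\lambda_iu_i^j\ne0$ for some $0\le j<n$. Differentiating $j$ times at $a=0$ gives $\int\rho'\varphi^{(j)}=0$ for all $\varphi$. Hence $\rho$ is a polynomial of degree at most $j$ on $(-B_n,B_n)$, a contradiction. □

The second lemma lets us place minimizers exactly where we want them. It rests on the Poincaré–Miranda theorem [10]: continuous functions $g_1,\dots,g_Q$ on a $Q$-dimensional box have a common zero if each $g_b$ is negative on one facet orthogonal to the $b$th axis and positive on the opposite facet.

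**Lemma 2.2** *Let $J$ be a compact interval with endpoints $\theta^-$ and $\theta^+$, in either order. Let $\Psi_1,\dots,\Psi_Q:J^Q\times\mathbb R\to\mathbb R$ be continuous, and convex in the last variable. Suppose that $\Psi_b(\theta,\cdot)$ is strictly decreasing on $[-2,2]$ when $\theta_b=\theta^-$, and strictly increasing there when $\theta_b=\theta^+$. Then for any $t_1,\dots,t_Q\in[-1,1]$ there is $\theta\in J^Q$ such that $t_b$ minimizes $\Psi_b(\theta,\cdot)$ over $\mathbb R$ for every $b$.*

*Proof* The continuous function
$$g_b(\theta)=\min_{t\in[t_b,t_b+1]}\Psi_b(\theta,t)-\min_{t\in[t_b-1,t_b]}\Psi_b(\theta,t)$$
is negative when $\theta_b=\theta^-$ and positive when $\theta_b=\theta^+$. Let $\theta$ be a common zero of the $g_b$. The two minima are then equal, and $t_b$ lies between points attaining them. By convexity $t_b$ attains them too. It is thus a local minimizer, and hence a global one. □

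We now build a convex program in which the value of one variable determines many signs.

**Lemma 2.3** *Let $q,L$ be positive integers and $M=2^q$, with $2M\le\deg\rho$. Put $n=(3L-2)M$ and $B=\max\{B_M,B_{2M}\}$. For every $\varepsilon>0$ there are an affine map $E:\mathbb R^L\to\mathbb R^n$ and vectors $w_1,\dots,w_{qL}\in\mathbb R^n$ such that, with*
$$\bar E(t)=\inf\{R(E(y)):y_1=t\},$$
*the following hold:*

(a) *$E(0)\in[-B,B]^n$;*

(b) *the slopes of $\bar E$ on $[-2,2]$ are less than $\varepsilon$ in absolute value;*

(c) *for each $\sigma\in\{\pm1\}^{qL}$ there is $y^\sigma\in\mathbb R^L$ with $|y_1^\sigma|\le1$, with $R(E(y^\sigma))=\bar E(y_1^\sigma)$, and with*
$$R\bigl(E(y^\sigma)-\sigma_jw_j\bigr)<R\bigl(E(y^\sigma)\bigr)\qquad(1\le j\le qL).$$

*Proof* We first dispose of (b). Suppose that (a) holds and that all coefficients of $y_1$ in $E$ have absolute value less than $\alpha<1/2$. For $|t|\le1/\alpha$,
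$$0\le\bar E(t)\le R(E(t,0,\dots,0))\le C,\qquad\text{where }C=n\max_{|v|\le B+1}\rho(v).$$
By convexity, the slopes of $\bar E$ on $[-2,2]$ have absolute value at most $C/(\alpha^{-1}-2)$. Fix $\alpha$ so that this is less than $\varepsilon$. Both applications of Lemma 2.1 below use this $\alpha$.

We proceed by induction on $L$. Take $M$ distinct points $u_\mu\in(-1,1)$, indexed by $\mu\in\{\pm1\}^q$. Lemma 2.1 gives an affine map $f:\mathbb R\to\mathbb R^M$ and vectors $w_1,\dots,w_q\in\mathbb R^M$ with $\langle w_j,\nabla R(f(u_\mu))\rangle=\mu_j$ for all $j$ and $\mu$. After multiplying the $w_j$ by a small positive number, we have
$$R(f(u)-\mu_jw_j)<R(f(u))\qquad(1\le j\le q)\tag{3}$$
at $u=u_\mu$. By continuity, (3) holds on an interval $J_\mu=[u_\mu^-,u_\mu^+]\subset[-1,1]$ around $u_\mu$, and we take these intervals disjoint. For $L=1$, the map $E=f$ has the required properties.

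Let $L>1$. Lemma 2.1, applied to the $2M$ endpoints, gives an affine map $g:\mathbb R\to\mathbb R^{2M}$ and a vector $v$ with $\langle v,\nabla R(g(u_\mu^\pm))\rangle=\pm2$ for all $\mu$. Put
$$G(u,t)=R\bigl(g(u)+\varepsilon'tv\bigr),$$
where $\varepsilon'>0$ is so small that the slopes of $\pm G(u_\mu^\pm,\cdot)$ on $[-2,2]$ exceed $\varepsilon'$ for all $\mu$. Let $E'$ and $w'_1,\dots,w'_{q(L-1)}$ be given by the induction hypothesis for $L-1$ and $\varepsilon'$. Define
$$E(y)=\bigl(f(y_1),\ g(y_1)+\varepsilon'y_2v,\ E'(y_2,\dots,y_L)\bigr).$$
As vectors we take the $(w_j,0,0)$ followed by the $(0,0,w_j')$. Then (a) holds, and so does (b) by the choice of $\alpha$.

For (c), write $\sigma=(\mu,\sigma')$ with $\mu\in\{\pm1\}^q$, and let $y'$ be the point that the induction hypothesis assigns to $\sigma'$. The function $\Psi(u,t)=G(u,t)+\bar E'(t)$ satisfies the hypotheses of Lemma 2.2 with $Q=1$ and $J=J_\mu$. So there is $u\in J_\mu$ such that the first coordinate of $y'$ minimizes $\Psi(u,\cdot)$. Since
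$$\bar E(u)=R(f(u))+\inf_t\Psi(u,t),$$
the point $y^\sigma=(u,y')$ attains $\bar E(u)$. The first $q$ inequalities in (c) follow from (3), and the others from the induction hypothesis. □

The next lemma allows a data point to choose which of $Q$ parameters controls $y_1$. Here $\delta_{ab}$ is Kronecker's delta, and
$$W(s,z)=\rho(s+z)+\rho(s-z).$$

**Lemma 2.4** *For each $Q\ge1$ there are real numbers $h,\xi,\lambda$, positive numbers $\eta,\varepsilon$, and a compact interval $J$ with endpoints $\theta^\pm$ such that the functions*
$$\Gamma_b(\theta,t)=\rho(\xi+\lambda\eta t)+\sum_{a=1}^QW(\theta_a,\ h\delta_{ab}+\eta t)\qquad(1\le b\le Q)$$
*have the following property. If $\theta\in J^Q$ and $\theta_b=\theta^\pm$, then the slopes of $\pm\Gamma_b(\theta,\cdot)$ on $[-2,2]$ exceed $\varepsilon$.*

*Proof* We first find $h,\theta^\pm,\kappa$ and $\gamma,\tau>0$ such that

(i) $W(\theta^\pm,\cdot)$ is differentiable at $h$, with derivative $\kappa\pm2\gamma$;

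(ii) for every $s\in J$, the slopes of $W(s,\cdot)$ on $[-\tau,\tau]$ have absolute value at most $\gamma/Q$.

Suppose that $\rho$ is differentiable everywhere, so that $\rho'$ is continuous. If $\rho'(s+h)-\rho'(s-h)$ were independent of $s$ for every $h$, then $\rho'-\rho'(0)$ would be additive, hence linear, and $\rho$ would be quadratic. So (i) can be arranged. Then (ii) holds for small $\tau$, because $\rho'$ is uniformly continuous on compact sets.

Suppose instead that the one-sided derivatives of $\rho$ at some point $t_0$ differ by $\beta>0$. Choose $s_0$ such that $\rho$ is differentiable at both $s_0$ and $2s_0-t_0$. Put $h=t_0-s_0$ and $\theta^\pm=s_0\pm\tau$. For all but countably many $\tau>0$, the derivatives in (i) exist and equal
$$\rho'(t_0\pm\tau)-\rho'(2s_0-t_0\pm\tau).$$
Their difference $4\gamma$ tends to $\beta$ as $\tau\to0$. Each slope in (ii) is a difference of two slopes of $\rho$ on $[s_0-2\tau,s_0+2\tau]$, and so tends to zero uniformly. A suitable small $\tau$ therefore gives both (i) and (ii).

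Now choose $\xi$ at which $\rho$ has a nonzero derivative, and let $\lambda=-\kappa/\rho'(\xi)$. Let $2\eta\le\tau$ and $\theta_b=\theta^\pm$, and consider a slope of $\Gamma_b(\theta,\cdot)/\eta$ on $[-2,2]$. The contributions of the first term and of the term $a=b$ have a sum that tends uniformly to $\pm2\gamma$ as $\eta\to0$. By (ii), the other terms contribute at most $(Q-1)\gamma/Q$ in absolute value. So the assertion holds for small $\eta$, with $\varepsilon=\gamma\eta$. □

A family of bands shatters $X$ *strictly* if the bands can be chosen so that $\operatorname{dist}_\rho(x,H)\ne r$ for all $x\in X$.

The translates of one Euclidean band shatter at most $d-k+1$ points, since they are preimages of balls under a fixed projection to $\mathbb R^{d-k}$. For every other loss, the number can be quadratic in the dimension.

**Theorem 2.5** *Let $Q,L,q$ be positive integers with $2^{q+1}\le\deg\rho$. For some $d_0\le3(Q+2^qL)$, there is a band in $\mathbb R^{d_0}$, with center of dimension at most $L$, whose translates strictly shatter a set of $QLq$ points.*

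*Proof* Apply Lemma 2.4, and then Lemma 2.3 with the resulting $\varepsilon$. For $\theta\in J^Q$ and $w\in\mathbb R^n$, let
$$V_b(\theta,w)=\inf_{y\in\mathbb R^L}\bigl[\Gamma_b(\theta,y_1)+R(E(y)+w)\bigr].$$
This is nonnegative and convex in $w$.

Let $\sigma^1,\dots,\sigma^Q\in\{\pm1\}^{qL}$ be arbitrary. Lemma 2.2 applies to $\Psi_b(\theta,t)=\Gamma_b(\theta,t)+\bar E(t)$ and $t_b=y_1^{\sigma^b}$. It gives $\theta$ such that $y^{\sigma^b}$ attains $V_b(\theta,0)$ for every $b$. By Lemma 2.3(c), $V_b(\theta,-\sigma_j^bw_j)<V_b(\theta,0)$. Convexity then forces $V_b(\theta,\sigma_j^bw_j)>V_b(\theta,0)$. Hence
$$\operatorname{sgn}\bigl(V_b(\theta,w_j)-V_b(\theta,0)\bigr)=\sigma_j^b\qquad(1\le b\le Q,\ 1\le j\le qL).\tag{4}$$

We next turn the thresholds $V_b(\theta,0)$ into a common level. Fix one $\theta$ for each of the finitely many choices of signs. Take $T>0$ such that $\rho(-T)$ exceeds all the resulting numbers $V_b(\theta,0)$, and put $r=Q\rho(-T)$. The function $\rho(c)-\rho(c+T)$ equals $\rho(-T)$ at $c=-T$ and is nonpositive at $c=0$. So for each choice of signs there are $c_1,\dots,c_Q\in[-T,0]$ with
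$$\rho(c_b)-\rho(c_b+T)=V_b(\theta,0).$$
Since $\rho(c_b)\le\rho(-T)$, there is also $c_0$ with $\rho(c_0)+\rho(c_1)+\dots+\rho(c_Q)=r$.

Let $\mathbf e_b$ be the $b$th unit vector of $\mathbb R^Q$, let $\mathbf 1=(1,\dots,1)\in\mathbb R^Q$, and let $c=(c_1,\dots,c_Q)$. In dimension $d_0=3Q+n+2\le3(Q+2^qL)$, define
$$\begin{aligned}x_{bj}&=(0,\ h\mathbf e_b,\ -h\mathbf e_b,\ w_j,\ T\mathbf e_b,\ 0),\\ Ay&=(\lambda\eta y_1,\ \eta y_1\mathbf 1,\ -\eta y_1\mathbf 1,\ E(y)-E(0),\ 0,\ 0),\\ z&=(\xi,\ \theta,\ \theta,\ E(0),\ c,\ c_0).\end{aligned}$$
Only $z$ depends on the signs. The image $U$ of the linear map $A$ has dimension at most $L$, and
$$\operatorname{dist}_\rho(x_{bj},U-z)=\inf_yR(x_{bj}+z+Ay)=r+V_b(\theta,w_j)-V_b(\theta,0).$$
By (4), the points $x_{bj}$ are distinct and are strictly shattered by the translates of the band with center $U$ and level $r$. □

**Theorem 2.6** *Suppose that $X\subset\mathbb R^{d_0}$ is strictly shattered by the translates of one band with a $k_0$-dimensional center. If $k\ge k_0$ and $d-k\ge d_0-k_0$, then*
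$$\operatorname{VCdim}\bigl(\mathcal C_k^d(\rho)\bigr)\ge(k-k_0+1)|X|.$$

*Proof* Let $r$ be the level of the band, and let $U+z_Y$ be the center used for $Y\subseteq X$. Put $m=k-k_0$, and let $s_0,\dots,s_m\in\mathbb R^m$ be affinely independent. We show that the points $(x,\Lambda s_i)$, where $x\in X$ and $0\le i\le m$, are shattered when $\Lambda$ is large.

Given $Y_0,\dots,Y_m\subseteq X$, take the affine map $z:\mathbb R^m\to\mathbb R^{d_0}$ with $z(s_i)=z_{Y_i}$. The subspace $H=\{(u+z(s),\Lambda s):u\in U,\ s\in\mathbb R^m\}$ has dimension $k$, and
$$\operatorname{dist}_\rho\bigl((x,\Lambda s_i),H\bigr)=\min_s\bigl[\operatorname{dist}_\rho(x,U+z(s))+R(\Lambda(s_i-s))\bigr].$$
If $x\in Y_i$, the choice $s=s_i$ shows that this is less than $r$. If $x\notin Y_i$, the first term exceeds $r$ on a neighborhood of $s_i$ that does not depend on $\Lambda$. The second term exceeds $r$ outside that neighborhood once $\Lambda$ is large. Both terms are nonnegative, so the minimum exceeds $r$.

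One $\Lambda$ serves for all of the finitely many cases. Finally, $d_0+m\le d$, and we append zero coordinates to the points and the centers. □

**Corollary 2.7** *Inequality* (1) *holds for every non-quadratic loss.*

*Proof* Put $c=d-k$. Suppose first that $c<12$. The translates of $\{t:\rho(t)\le1\}$ strictly shatter one point of $\mathbb R$, so Theorem 2.6 gives the lower bound $k+1$. This exceeds $2^{-12}\cdot121k\log24$, and hence the right-hand side of (1).

For $c\ge12$, take
$$Q=\lfloor c/6\rfloor,\qquad L=\min\{\lceil k/2\rceil,\lfloor c/12\rfloor\}.$$
Let $M=2^q\ge2$ be the largest power of two not exceeding $\min\{\frac12\deg\rho,\ c/(6L)\}$. Then $3(Q+ML)\le c$, and Theorems 2.5 and 2.6 give the lower bound $(k-L+1)QLq$.

Here $k-L+1\ge k/2$, $Q\ge c/12$ and $L\ge\min\{k,c\}/24$. The maximality of $M$ and the inequality $L\le k$ give $\min\{\deg\rho,c/k\}<12M$. Hence
$$\min\{\deg\rho,2d/k\}\le2+24M\le M^6,$$
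so $q$ is at least one sixth of the logarithm in (1). The result follows because $2\cdot12\cdot24\cdot6<2^{12}$. □

## 3 A Bound on the Sign Sequences of Optimal Values

For a general loss, $\operatorname{dist}_\rho(x,H)$ is not given by a polynomial in the parameters of $H$. However, the counting argument of [1, Theorem 3.1] needs little more than continuity and a bound on the number of components of level sets. Statements of this kind go back to Warren [17] and to Karpinski and Macintyre [8]. We give the argument in the form that we need.

**Theorem 3.1** *Let $f_1,\dots,f_N:\mathbb R^P\to\mathbb R$ be locally Lipschitz, where $N\ge P$. Suppose that for all $a\in\mathbb R^N$ and all $I\subseteq\{1,\dots,N\}$ with $|I|\le P$, the set*
$$Z_I(a)=\{\omega:f_i(\omega)=a_i\text{ for all }i\in I\}$$
*has at most $K$ connected components. Then at most $K(2\mathrm eN/P)^P$ elements of $\{\pm1\}^N$ occur as $(\operatorname{sgn}f_i(\omega))_{i\le N}$.*

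*Proof* A locally Lipschitz image of $\mathbb R^P$ in $\mathbb R^{P+1}$ has measure zero. So there are arbitrarily small $a$ such that no $P+1$ of the functions $g_i=f_i-a_i$ have a common zero. Take $a$ so small that every sequence to be counted is also a sign sequence of the $g_i$.

For such a sequence $\sigma$, let $C_\sigma=\{\omega:\sigma_ig_i(\omega)\ge0\text{ for all }i\}$. Choose $\omega\in C_\sigma$ for which $I=\{i:g_i(\omega)=0\}$ is maximal. Then $|I|\le P$, and no $g_i$ with $i\notin I$ vanishes on $C_\sigma\cap Z_I(a)$. This set is therefore both open and closed in $Z_I(a)$, and it contains the component of $\omega$.

Thus $\sigma$ is determined by $I$, by that component, and by $(\sigma_i)_{i\in I}$. There are at most $K\sum_{j\le P}2^j\binom Nj\le K(2\mathrm eN/P)^P$ possibilities. □

To estimate $K$ we use a theorem of Basu, Pollack and Roy [3]. Let $Z\subseteq\mathbb R^n$ be the common zero set of polynomials of degree at most $\Delta$. Partition $Z$ according to the signs, in $\{-1,0,1\}$, of $s$ further polynomials of degree at most $\Delta$. Then the total number of connected components of the parts is at most
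$$\Delta(2\Delta-1)^{n-1}\sum_{j=0}^n4^j\binom sj\ \le\ \bigl(8\mathrm e\Delta(1+s/n)\bigr)^n.\tag{5}$$

Say that a function on $\mathbb R$ has *type* $(S,\Delta)$, where $S\ge0$ and $\Delta\ge2$, if it is piecewise polynomial with at most $S$ breakpoints and pieces of degree at most $\Delta$.

**Lemma 3.2** *Let $\phi$ be a differentiable convex function of type $(S,\Delta)$, and let*
$$F_i(\omega,y)=p_{i0}(\omega,y)+\sum_{l=1}^d\phi\bigl(p_{il}(\omega,y)\bigr)\qquad(\omega\in\mathbb R^P,\ y\in\mathbb R^m,\ m\ge1),$$
*where the $p_{il}$ are polynomials of degree at most 2 that are affine in $y$. Suppose that $f_i(\omega)=\min_yF_i(\omega,y)$ is always attained. Then the hypothesis on components in Theorem 3.1 holds with*
$$\log K=2(m+1)P\log\bigl(16\mathrm e\Delta(1+Sd/m)\bigr).$$

*Proof* By convexity in $y$, the set $Z_I(a)$ is a projection of
$$\tilde Z=\bigl\{(\omega,(y^i)_{i\in I}):\ \nabla_yF_i(\omega,y^i)=0,\ F_i(\omega,y^i)=a_i\ \ (i\in I)\bigr\}.$$
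It suffices to count the components of $\tilde Z$, which lies in a space of dimension $n=P+m|I|\le(m+1)P$.

Consider the polynomials $p_{il}(\omega,y^i)-\beta$, where $i\in I$, $1\le l\le d$, and $\beta$ is a breakpoint. Their number $s$ is at most $Sd|I|$, so $s/n\le Sd/m$. By (5), they realize at most $(16\mathrm e(1+Sd/m))^n$ sign conditions.

Under each sign condition, every occurrence of $\phi$ or $\phi'$ is given by a fixed polynomial piece. The equations of $\tilde Z$ then have degree at most $2\Delta$. By (5) again, the corresponding part of $\tilde Z$ has at most $(16\mathrm e\Delta(1+Sd/m))^n$ components. Multiplying the two bounds proves the lemma. □

## 4 The Upper Bounds

Let $\rho^*(s)=\sup_t(st-\rho(t))$ be the convex conjugate of $\rho$.

**Theorem 4.1** *There is an absolute constant $C$ such that the following hold for every loss $\rho$.*

(a) *If $\rho$ has type $(S,\Delta)$, then*
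$$\operatorname{VCdim}\bigl(\mathcal C_k^d(\rho)\bigr)\le Ck^2(d-k)\log\Bigl(\Delta+\frac{Sd}{k}\Bigr).$$

(b) *If $\rho^*$ is finite, differentiable and of type $(S,\Delta)$, or if $\rho$ has type $(S,\Delta)$ with $\Delta=2$, then*
$$\operatorname{VCdim}\bigl(\mathcal C_k^d(\rho)\bigr)\le Ck(d-k)^2\log\Bigl(\Delta+\frac{Sd}{d-k}\Bigr).$$

(c) *If $\rho$ is semialgebraic, then $\operatorname{VCdim}(\mathcal C_k^d(\rho))\le C_\rho\,k(d-k)d$, where $C_\rho$ depends only on $\rho$.*

The following lemma allows us to smooth the loss. Its analogue for $\ell_p$-balls appears in [4].

**Lemma 4.2** *If losses $\rho_\nu$ converge pointwise to a loss $\rho$, then every finite set shattered by $\mathcal C_k^d(\rho)$ is shattered by $\mathcal C_k^d(\rho_\nu)$ for large $\nu$.*

*Proof* Raising the levels slightly makes the shattering strict. So it suffices to show that $\operatorname{dist}_{\rho_\nu}(x,H)\to\operatorname{dist}_\rho(x,H)$.

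Take a ball in $H$ on whose boundary $\sum_l\rho(x_l-z_l)$ is strictly larger than at its center. Pointwise convergence of convex functions is uniform on compact sets, so the same holds for $\rho_\nu$ when $\nu$ is large. By convexity the minima are then attained in this ball, and they converge. □

*Proof of Theorem 4.1* Every center is a graph over one of the $\binom dk$ coordinate subspaces of dimension $k$. Fix one of them and permute coordinates, so that $H=\{(y,Ay+b):y\in\mathbb R^k\}$. A band is then described by $\omega=(A,b,r)\in\mathbb R^P$, where
$$d<P=(k+1)(d-k)+1\le3k(d-k).$$

Let $x^1,\dots,x^N$ be shattered. As before, we may assume that the shattering is strict. Put
$$f_i(\omega)=\operatorname{dist}_\rho(x^i,H)-r.$$
When $\omega$ is bounded, so are the minimizing $y$, because the first $k$ residuals are $x^i_l-y_l$ and $\rho$ tends to infinity. Hence $f_i$ is locally Lipschitz.

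Suppose that the hypothesis of Theorem 3.1 holds with the same $K$ for every coordinate subspace. If $N\ge P$, then
$$2^N\le\binom dkK(2\mathrm eN/P)^P\le K(4\mathrm eN/P)^P.$$
Since $\log(4\mathrm eu)\le u/2$ for $u\ge15$, in all cases
$$N\le15P+2\log K.\tag{6}$$

(a) The averages $\frac1{2\varepsilon}\int_{t-\varepsilon}^{t+\varepsilon}\rho$ are differentiable losses of type $(2S,\Delta+1)$ that converge to $\rho$ as $\varepsilon\to0$. By Lemma 4.2 it suffices to treat them. Lemma 3.2 applies to each, with $m=k$, and (6) gives the bound.

(b) The vectors orthogonal to $H$ are $g=(-A^\top u,u)$ with $u\in\mathbb R^{d-k}$. Fenchel's duality theorem [14, Theorem 31.1] gives
$$-f_i(\omega)=\min_{u}\Bigl[r-\bigl\langle g,x^i-(0,b)\bigr\rangle+\sum_{l=1}^d\rho^*(g_l)\Bigr],$$
and the minimum is attained because $\rho$ is finite everywhere. Under the first hypothesis, Lemma 3.2 applies to $-f_i$ with $\phi=\rho^*$ and $m=d-k$, and (6) gives the bound.

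Under the second hypothesis, replace $\rho'$ by its linear interpolant on the $\varepsilon$-neighborhood of each breakpoint, and add $\varepsilon t$. The result is an increasing piecewise linear bijection of $\mathbb R$ with at most $2S$ breakpoints. Its antiderivative $\rho_\varepsilon$ with $\rho_\varepsilon(0)=\rho(0)$ is a loss, and $\rho_\varepsilon\to\rho$. Since $(\rho_\varepsilon^*)'=(\rho_\varepsilon')^{-1}$, the first hypothesis holds for $\rho_\varepsilon$ with type $(2S,2)$. Now apply Lemma 4.2.

(c) Let $\Sigma\subset\mathbb R^3$ consist of the triples $(t,\rho(t),g)$ in which $g$ is a subgradient of $\rho$ at $t$. This set is semialgebraic. It is therefore a union of sign conditions on $S$ polynomials of degree at most $\Delta$, where $S$ and $\Delta\ge2$ depend only on $\rho$.

We have $f_i(\omega)=a_i$ if and only if there are $t,v,g\in\mathbb R^d$ with
$$(t_l,v_l,g_l)\in\Sigma\quad(1\le l\le d),\qquad x^i-t\in H,\qquad g\perp H,\qquad\sum_lv_l=r+a_i.$$
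The last three conditions are equations of degree at most 2. So $Z_I(a)$ is a projection of a set to which (5) applies, with $n=P+3d|I|\le4dP$ and $s=Sd|I|\le Sn$. We may thus take $\log K=4dP\log(8\mathrm e\Delta(1+S))$ in (6). □

**Corollary 4.3**

(a) *For all $1\le k<d$, the least value of $\operatorname{VCdim}(\mathcal C_k^d(\rho))$ over non-quadratic losses is $\Theta\bigl(k(d-k)\min\{k,d-k\}\bigr)$.*

(b) *Formula* (2) *holds for every piecewise polynomial loss and $1\le k\le d/2$.*

(c) *For even $p$ with $4\le p\le2d/k$, the loss $t^p$ gives $\Theta(dk^2\log p)$, with absolute constants.*

(d) *If $k/d$ is bounded away from 0 and 1, every non-quadratic semialgebraic loss gives $\Theta(d^3)$. This includes $|t|^p$ for every fixed rational $p\ge1$ other than 2.*

*Proof* The quadratic case of (2) is the result of [1], and all other lower bounds come from Corollary 2.7. For the upper bound in (a), apply Theorem 4.1(a) to $t^4$ when $k\le d/2$. When $k>d/2$, apply Theorem 4.1(b) to $|t|^{4/3}$, whose conjugate is a multiple of $s^4$. Theorem 4.1(a) gives the upper bounds in (b) and (c), and Theorem 4.1(c) gives the one in (d). □

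## 5 Discussion and Future Work: A Characterization of Inner Product Spaces

Because (1) assumes no regularity of $\rho$ beyond convexity, it applies to the square of an arbitrary norm along a line.

Let $\mathcal N\ne\{0\}$ be a real normed space, and let $\ell_2(\mathcal N)$ be the space of sequences in $\mathcal N$ with finite norm $(\sum_l\|v_l\|^2)^{1/2}$. In each $d$-dimensional subspace of $\ell_2(\mathcal N)$, and for each $k<d$, consider the closed metric neighborhoods of the $k$-dimensional affine subspaces. Let $v_d(\mathcal N)$ be the supremum of the VC dimensions of these classes.

**Theorem 5.1** *If the norm of $\mathcal N$ comes from an inner product, then $v_d(\mathcal N)=\Theta(d^2)$. Otherwise $v_d(\mathcal N)\ge cd^3$ for all $d\ge3$, where $c>0$ is an absolute constant.*

*Proof* In the first case all the subspaces are Euclidean, and [1] applies. In the second case, the Jordan–von Neumann theorem [6] gives $v,w\in\mathcal N$ that violate the parallelogram law. They are necessarily linearly independent, so $\rho(t)=\|v+tw\|^2$ is a loss. If it were quadratic, its leading coefficient would be $\|w\|^2$, giving $\rho(1)+\rho(-1)=2\|v\|^2+2\|w\|^2$. So it is not quadratic.

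The sequences $(sv+x_1w,\dots,sv+x_{d-1}w,0,\dots)$ form a $d$-dimensional subspace with coordinates $(s,x)$. For an affine subspace $H\subseteq\mathbb R^{d-1}$, the squared distance from $(1,x)$ to $\{0\}\times H$ is $\operatorname{dist}_\rho(x,H)$. Now apply (1) in $\mathbb R^{d-1}$ with $k=\lfloor(d-1)/2\rfloor$. □

Distribution-free learning of a class of VC dimension $v\ge2$ to a small error $\varepsilon$ requires $\Omega(v/\varepsilon)$ examples [5]. For $k\le d/2$, learning a band therefore takes $\Omega(dk^2/\varepsilon)$ examples under every non-quadratic loss. Our construction uses very small margins, however. It gives no lower bound on the cost of estimating the mean loss of bounded data to a fixed accuracy.

Several cases remain open.

- When $d-k=o(d)$, our bounds for piecewise quadratic losses differ by a factor $\log(d/(d-k))$. For $t^4$ and $k=d-2$, they place the order only between $d$ and $d^2$.
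- For $|t|^p$ with rational non-integer $p$, they leave a gap when $k=o(d)$. For irrational $p$ we have proved only the lower bound.
- Convexity is used in Lemma 2.2 and in (4). We do not know whether (1) extends to non-convex losses such as Tukey's biweight.
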